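# Can a Network Be Too Wide to Prune? Collapse and Survival under Group Lasso Training

Claude

*Autonomous unpublished manuscript*

## Abstract

Group Lasso training starts from an oversized network and lets a penalty remove the surplus hidden neurons. We ask whether the initial network can be too large, and answer this question for the smoothing Group Lasso algorithm of Wang, Cai, Chang and Zurada. Under the usual uniform fan-in initialization, for every training set and every positive penalty coefficient, all weights converge to zero with probability tending to one as the width grows. The network may fit the data almost exactly on the way. For unbounded rotation-invariant initializations and small learning rates, we determine exactly when this collapse is universal: the initial neuron norms must have tails lighter than exponential, in the sense of Gnedenko's law of large numbers for maxima. Gaussian initialization therefore collapses. With long tails, the same algorithm ends within a logarithmic factor of the global minimum. With exponential tails, both outcomes keep positive probability.

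*Keywords:* Feedforward neural networks; Group Lasso; Initialization; Order statistics; Overparameterization.

## 1. Introduction

The Group Lasso [18] is a standard tool for selecting the size of a hidden layer [1, 15]. Wang, Cai, Chang and Zurada [17] group the weights entering each neuron, smooth the resulting norms, and feed the samples cyclically. Their analysis concerns convergence to a stationary point. It does not address which stationary point is reached.

The existing theory suggests that extra width should help. Without a penalty, wide networks fit their training data [5, 9]. Certain regularized particle flows approach a global minimum as the number of particles grows [3]. For group penalties, there are guarantees for global minimizers [8] and, in matrix sensing, for approximate second-order stationary points [13].

Negative results are more limited. Weight decay can make the origin a local minimum of a deep network [19], but this does not say that training goes there. The closest work we know is that of Lewkowycz and Gur-Ari [10]. Assuming a conjecture on correlation functions, they show that the output of an infinitely wide homogeneous network with weight decay tends to zero on the training set. They let the width tend to infinity before the time does, so the fate of a finite network is left undecided. For a fixed model with a small penalty, the late phase of training is in fact known to be beneficial in several settings [11, 12].

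We take the limits in the opposite order. Each finite network is trained forever, and we ask how the outcome depends on its width. The contributions are the following.

1) *A sufficiently wide network with bounded initialization loses all of its neurons.*

This holds for the cyclic algorithm itself, for arbitrary data, every penalty coefficient $\lambda>0$, and every initial learning rate up to $1/(4n)$, where $n$ is the width. We do not assume bounded iterates or isolated stationary points. For initialization in a ball, non-parallel inputs and small learning rates, a width polynomial in $1/\lambda$ suffices.

2) *For unbounded rotation-invariant initializations, there is a necessary and sufficient condition for universal collapse.*

The penalty shortens all hidden weight vectors at the same speed, so the outcome is decided by the longest ones. If many of them have nearly equal length, they share the load until the end. None then acquires an output weight large enough to resist the penalty.

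3) *Long-tailed initialization avoids the collapse.*

A large gap below the longest vectors gives these neurons time to take over. The final objective value is then $O(\lambda\log(1/\lambda))$, whereas the global minimum is at least of order $\lambda$.

Section 2 describes the algorithm, and Section 3 states the results. The proofs are in Section 4. Section 5 gives examples, and Section 6 concludes.

## 2. Algorithm Description

The network has $p$ inputs, $n$ hidden neurons and one output. The samples are $(x^j,y^j)\in\mathbb R^p\times\mathbb R$ for $0\le j<J$, and $y=(y^j)_j$. Hidden biases are represented by a constant input coordinate. Neuron $i$ has incoming weights $v_i\in\mathbb R^p$ and output weight $u_i$, and $w=(u,v_1,\dots,v_n)$. Given the hidden and output activations $g$ and $f$, put
$$\gamma(v)=\big(g(v\cdot x^j)\big)_j\in\mathbb R^J,\qquad z=\sum_i u_i\gamma(v_i).$$
The objective of [17, Eq. (7)] is, after renaming the penalty coefficient,
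$$E(w)=L(w)+\lambda P(w),\qquad L=\frac12\sum_j\big(f(z_j)-y^j\big)^2,\qquad P=\|u\|+\sum_i\|v_i\|. \tag{1}$$
Let $\Gamma$ be the $n\times J$ matrix with rows $\gamma(v_i)$, and set
$$a_j=\big(y^j-f(z_j)\big)f'(z_j),\qquad F_i=u_i\sum_j a_j\,g'(v_i\cdot x^j)\,x^j .$$
Then $-\nabla_uL=\Gamma a$ and $-\nabla_{v_i}L=F_i$.

As in [17], each norm is replaced by the function $h(\cdot,\alpha)$ that equals $\|v\|$ for $\|v\|>\alpha$ and $\|v\|^2/(2\alpha)+\alpha/2$ otherwise. Step $k=(m-1)J+j$ of cycle $m\ge1$ uses sample $j$ and the parameters
$$\eta_k=\eta m^{-\tau},\qquad \alpha_k=m^{-\beta},\qquad \tfrac23\le\tau\le1,\quad 0<\beta<\tfrac13 .$$
With $\lambda'=\lambda/J$ and $\hat a_k=a_j(w^k)$, the update is
$$u_i^{k+1}=u_i^k+\eta_k\hat a_k\,g(v_i^k\cdot x^j)-\frac{\eta_k\lambda' u_i^k}{\max(\|u^k\|,\alpha_k)}, \tag{2}$$
$$v_i^{k+1}=v_i^k+\eta_k\hat a_k\,u_i^k g'(v_i^k\cdot x^j)x^j-\frac{\eta_k\lambda' v_i^k}{\max(\|v_i^k\|,\alpha_k)}. \tag{3}$$
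We write $t_k=\sum_{l<k}\eta_l$, so that $t_k\to\infty$.

As $\eta\to0$, the iterates follow the flow
$$w'(t)\in-\nabla L(w(t))-\lambda\,\partial P(w(t)),\qquad w(0)=w^0 \tag{4}$$
(Lemma 4.3). Since $P$ is convex, $L$ is smooth and $E$ is coercive, (4) has a unique global locally Lipschitz solution, and $\frac{d}{dt}E(w)=-\|w'\|^2$ almost everywhere [2].

## 3. Main Results

**Definition 3.1.** *An initial point $w^0$ collapses if $w^k\to0$ for every sufficiently small $\eta>0$. Its final error is*
$$E_\infty(w^0)=\limsup_{\eta\to0}\ \limsup_{k\to\infty}E(w^k).$$

A point with $E_\infty(w^0)<E(0)$ does not collapse. We use the following assumptions.

(A1) $g=\tanh$, and $f$ is the identity, $\tanh$, or the logistic function.

(A2) The $v_i^0$ are independent with a common law $\nu$ that does not depend on $n$. As $n\to\infty$, we have $\max_i|u_i^0|\to0$ in probability and $\mathbb P(\|u^0\|\le b)\to1$ for some constant $b$.

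(A3) $p\ge2$, and the inputs are nonzero and pairwise non-parallel.

(A4) $\nu$ is rotation invariant and has unbounded support.

Assumption (A2) covers fan-in scaling, in which the output weights have size $n^{-1/2}$. Assumption (A3) holds for distinct inputs with a bias coordinate. Let $S(r)=\nu(\|v\|>r)$.

**Theorem 3.1.** *(**Collapse**) Assume (A1).*

*(a) Suppose that (A2) holds and $\nu$ has bounded support. Fix any training set and any $\lambda>0$. With probability tending to one as $n\to\infty$, we have $w^k\to0$ for every $\eta\in(0,1/(4n)]$.*

*(b) Suppose that (A3) holds, the $v_i^0$ are independent and uniform on the unit ball, and $|u_i^0|\le n^{-1/2}$. There is an $N$, depending only on the data and $f$, such that for $\lambda\le1/2$ and $n\ge\lambda^{-N}$ the point $w^0$ collapses with probability at least $1-e^{-\sqrt n}$.*

**Theorem 3.2.** *(**Exact Criterion**) Assume (A2), (A4) and $p\ge2$. The following are equivalent.*

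*(i) For every $s>0$, $S(r+s)/S(r)\to0$ as $r\to\infty$.*

*(ii) For all activations satisfying (A1), all data satisfying (A3) and all $\lambda>0$, the probability that $w^0$ collapses tends to one as $n\to\infty$.*

**Theorem 3.3.** *(**Survival**) Assume (A1)–(A4), with $f$ the identity. Suppose that for some $\chi\in[0,\infty)$,*
$$\lim_{r\to\infty}S(r+s)/S(r)=e^{-\chi s}\qquad\text{for all } s>0. \tag{5}$$
*Consider the event*
$$E_\infty(w^0)\le C_*\lambda\log(1/\lambda). \tag{6}$$

*(a) If $\chi=0$, then for each $\varepsilon>0$ there is a $C_*$, depending only on $\varepsilon$ and the data, such that for every $\lambda\le1/2$ the probability of (6) has lower limit at least $1-\varepsilon$ as $n\to\infty$.*

*(b) If $\chi>0$, there is a $C_*$, depending only on the data, such that for every $\lambda\le1/2$ the probabilities of (6) and of collapse both have positive lower limits.*

**Theorem 3.4.** *(**Initial Fit**) Assume (A1)–(A3), with $f$ the identity, and suppose that $\nu$ has a density. For each $t>0$ with $S(\lambda t)>0$ there is a $C$ such that the flow satisfies $L(w(t))\le C/n$ with probability tending to one.*

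**Remark.** Condition (i) is Gnedenko's criterion for $\max_i\|v_i^0\|$, minus a suitable deterministic sequence, to tend to zero in probability [6].

If $y\ne0$, the bound (6) is optimal up to the logarithm. Indeed, $\|z\|\le CP^2$ with $C$ independent of $n$. Hence either $L\ge\|y\|^2/8$ or $P\ge c$, which gives $\inf E\ge c'\lambda$ at every width. By Theorem 3.4, the collapse in Theorems 3.1 and 3.2 can follow an almost exact fit.

## 4. Proofs

We assume (A1) and $\|u^0\|\le b$ throughout. Except in Lemma 4.3, the positive constants $C,c$ do not depend on $n$, $\eta$ or the particular initial weights. Constants $C_*,c_*$ are also independent of $\lambda$ and $b$.

There is an $M>0$, depending only on $y$ and $f$, such that
$$a_jz_j\le M-a_j^2/2. \tag{7}$$
For the identity this follows from $z_j=y^j-a_j$. For the other two activations, $a_j$ and $a_jz_j$ are bounded. Put
$$B=\max(1,\,b,\,2JM/\lambda),\qquad A=(B^2+2JM)^{1/2}.$$

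**Lemma 4.1.** *If $\eta\le1/(4n)$ and $\eta\lambda'\le1/2$, then for all $k\le l$,*
$$\|u^k\|\le B,\qquad \sum_{k\le s<l}\eta_s\hat a_s^2\le4B^2+8M(t_l-t_k).$$

*Proof.* Since $\eta_k/\alpha_k\le\eta$, the factor $\vartheta=1-\eta_k\lambda'/\max(\|u^k\|,\alpha_k)$ lies in $[1/2,1]$. By (2), (7) and $|g|\le1$,
$$\|u^{k+1}\|^2\le\vartheta^2\|u^k\|^2+2\vartheta\eta_k\hat a_kz_j+n\eta_k^2\hat a_k^2\le\vartheta\|u^k\|^2+\eta_k\big(2M-\hat a_k^2/4\big).$$
If $\|u^k\|\le B$, then $\vartheta\le1-\eta_k\lambda'/B$, and the right side is at most $B^2-\eta_k(\lambda'B-2M)\le B^2$. Summing the displayed inequality gives the second claim. □

The next lemma provides a region of attraction of the origin whose size per neuron does not depend on the width.

**Lemma 4.2.** *There are $\varepsilon_0\in(0,1/2]$ and $\bar\eta>0$, independent of $n$, with the following property. If $\eta\le\min(\bar\eta,1/(4n))$, and at some step $k$ we have $\alpha_k\le\varepsilon_0$ and $(u_i^k)^2+\|v_i^k\|^2\le\varepsilon_0^2$ for all $i$, then $w^l\to0$ as $l\to\infty$.*

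*Proof.* Take $\bar\eta\le1/(2\lambda')$. Fix a neuron, drop its index, and put $Y_l=(u^l)^2+\|v^l\|^2$. Suppose that $Y_l\le\varepsilon^2$ and $\alpha_l\le\varepsilon\le1$. Expanding the squares in (2) and (3), and using $|g(s)|\le|s|$, gives
$$Y_{l+1}\le Y_l-\frac{\eta_l\lambda'}{B}(u^l)^2-\frac{\eta_l\lambda'}{\varepsilon}\|v^l\|^2+C\eta_l|\hat a_l||u^l|\|v^l\|+C\eta_l^2\hat a_l^2Y_l .$$
The mixed term is at most $\eta_l\lambda'\|v^l\|^2/(2\varepsilon)+C\varepsilon\eta_l\hat a_l^2Y_l$. With $c=\lambda'/(4B)$, it follows that
$$Y_{l+1}\le Y_l\exp\big(-2c\eta_l+C(\varepsilon+\eta)\eta_l\hat a_l^2\big).$$
Choose $\varepsilon$ and $\bar\eta$ so that $C(\varepsilon+\bar\eta)\max(4B^2,8M)\le\min(1,c)$, and put $\varepsilon_0=\varepsilon/2$. Induction and Lemma 4.1 yield
$$Y_l\le\varepsilon_0^2\exp\big(1-c(t_l-t_k)\big)\le\varepsilon^2\qquad(l\ge k).$$
Hence $Y_l\to0$. □

**Lemma 4.3.** *Fix $w^0$ and $t>0$, and let $k$ be the first multiple of $J$ with $t_k\ge Jt$. As $\eta\to0$, we have $w^k\to w(t)$ and $\alpha_k\to0$. Moreover, $E_\infty(w^0)\le E(w(t))$.*

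*Proof.* Here constants may depend on $n$ and $w^0$. The smoothed objective $E_\alpha$ is nondecreasing in $\alpha$, and $0\le E_\alpha-E\le\lambda(n+1)\alpha/2$. Take a ball containing the unit neighborhood of $\{E\le E_1(w^0)+1\}$. On this ball the update directions are bounded and $C/\alpha_k$-Lipschitz. For $k$ a multiple of $J$, it follows that
$$w^{k+J}=w^k-\eta_k\nabla E_{\alpha_k}(w^k)+O(\eta_k^2/\alpha_k),$$
$$E_{\alpha_{k+J}}(w^{k+J})\le E_{\alpha_k}(w^k)+C\eta_k^2/\alpha_k .$$
Since $2\tau-\beta>1$, the errors sum to $O(\eta^2)$. For small $\eta$, induction shows that the iterates stay in the ball and that, for every such $k$,
$$\limsup_l E(w^l)\le E_{\alpha_k}(w^k)+O(\eta^2). \tag{8}$$

Place these iterates at the times $t_k/J$ and interpolate linearly. The resulting paths are equi-Lipschitz. The number of cycles needed to reach any positive time tends to infinity as $\eta\to0$, so the smoothing parameter at that time tends to zero. Convexity of $h$ gives
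$$\|\tilde v\|\ge\|v\|+\nabla h(v,\alpha)\cdot(\tilde v-v)-\alpha/2\qquad\text{for all }\tilde v.$$
Integrate this over time intervals, along a subsequence for which the paths converge locally uniformly and the penalty gradients converge weakly. The limit path then solves (4). Uniqueness gives the first assertion, and (8) gives the second. □

We now study the flow. Write $v_i^0=R_i\theta_i$ with $R_i\ge0$ and $\|\theta_i\|=1$. Under the penalty alone, neuron $i$ would follow
$$\bar v_i(t)=(R_i-\lambda t)_+\,\theta_i .$$
Call a unit vector $\theta$ *$\mu$-regular* if $|\theta\cdot x^j|\ge\mu$ for all $j$. Its *sign vector* is $(\operatorname{sign}\theta\cdot x^j)_j$. Identities involving time derivatives hold almost everywhere.

**Lemma 4.4.** *The flow has the following properties.*

*(a) $\|u\|\le B$ and $\int_t^{t+1}\|a\|^2\le A^2$. Consequently, $\int\|a\|\varphi\le A(\sup\varphi+\int\varphi)$ for any nonnegative monotone function $\varphi$ on an interval.*

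*(b) $\|F_i\|+|v_i\cdot F_i|\le C_*\|a\||u_i|$. Where $v_i\ne0$, we have $\|v_i\|'=v_i\cdot F_i/\|v_i\|-\lambda$.*

*(c) $\|v_i(t)-\bar v_i(t)\|\le\int_0^t\|F_i\|$.*

*(d) If $\theta_i$ is $\mu$-regular, $\lambda t\le R_i$, and $|u_i|\le\varepsilon$ on $[0,t]$, then*
$$\int_0^t\|F_i\|\le C_*A(1+1/\lambda)\,\varepsilon\,e^{-\mu(R_i-\lambda t)},$$
*provided the right side is less than $1$. Here $C_*$ may depend on $\mu$.*

*Proof.* By (7),
$$(\|u\|^2)'=2a\cdot z-2\lambda\|u\|\le2JM-\|a\|^2-2\lambda\|u\|. \tag{9}$$
This gives the first two claims of (a). The third follows by cutting the interval into unit pieces, starting where $\varphi$ is largest.

Part (b) holds because $g'(s)$ and $sg'(s)$ are bounded. Monotonicity of the subdifferential of the norm gives $\|v_i-\bar v_i\|'\le\|F_i\|$, which proves (c).

For (d), as long as $\|v_i-\bar v_i\|\le1$ we have $g'(v_i(s)\cdot x^j)\le C_*e^{-\mu(R_i-\lambda s)}$. Part (a) then gives the stated bound, and (c) shows that the distance cannot reach $1$. □

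A neuron that is nearly orthogonal to an input need not saturate. Part (b) alone would allow it a delay of order $\log R_i$, which is too large for our purposes. We exclude this with a convex function of the kind introduced by Graf in $N$-body scattering theory [7] (see also [4]).

**Lemma 4.5.** *There are $\rho_0$ and $C$ such that, for all $\rho\ge\rho_0$, all $i$ and all $t$,*
$$\|v_i(t)\|\le\max(\rho,\,R_i-\lambda t)+C\rho^{-1/2}.$$

*Proof.* Let $X$ range over the finitely many subspaces spanned by subsets of the inputs, including $\{0\}$. Let $\Pi_X$ be the orthogonal projection onto $X$. Choose $Q>1$ such that
$$\sqrt{Q-1}\,\|x^j-\Pi_Xx^j\|\ge2\|x^j\|+2\qquad\text{whenever }x^j\notin X .$$
For $W>0$, define
$$\Psi(v,W)=\max_X\big\{\|v-\Pi_Xv\|^2+W^2Q^{\dim X}\big\}.$$
Then $\|v\|^2\le\Psi\le\|v\|^2+CW^2$.

Let $X$ attain the maximum, and put $d=\dim X$ and $\tilde v=v-\Pi_Xv$. Comparison with $\{0\}$ gives $\|\Pi_Xv\|\le WQ^{d/2}$. If $x^j\notin X$, comparison with $X+\mathbb Rx^j$ gives
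$$|\tilde v\cdot x^j|\ge\|x^j-\Pi_Xx^j\|\,WQ^{d/2}\sqrt{Q-1}\ge(2\|x^j\|+2)WQ^{d/2}.$$
In that case $|v\cdot x^j|\ge|\tilde v\cdot x^j|/2\ge W$. If $x^j\in X$, then $\tilde v\cdot x^j=0$. In both cases,
$$|\tilde v\cdot x^j|\,g'(v\cdot x^j)\le Ce^{-W}. \tag{10}$$

Now suppose that $\|v_i\|\ge\rho$ on $[t_0,t]$, and put $r(s)=\rho+\lambda(t-s)$. For $\rho_0$ large, Lemma 4.4(a) and (b) give
$$\|v_i(s)\|\ge r(s)-C(1+t-s)/\rho\ge r(s)/2\qquad(t_0\le s\le t).$$
Let $W(s)=r(s)^{1/4}$ and $\Phi(s)=\Psi(v_i(s),W(s))^{1/2}$. Almost everywhere, the derivative of a finite maximum of Lipschitz functions equals that of an active term. Since $W$ decreases,
$$\Phi\Phi'\le\tilde v\cdot F_i-\lambda\|\tilde v\|^2/\|v_i\| .$$
Also,
$$\frac{\|\tilde v\|^2}{\|v_i\|\Phi}\ge\frac{\|\tilde v\|^2}{\Phi^2}=1-\frac{W^2Q^d}{\Phi^2}\ge1-Cr^{-3/2}.$$
Together with (10), this yields $\Phi'\le-\lambda+C(1+\|a\|)r^{-3/2}$. Integrate using Lemma 4.4(a). Since $0\le\Phi-\|v_i\|\le Cr^{-1/2}$, we obtain
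$$\|v_i(t)\|\le\|v_i(t_0)\|-\lambda(t-t_0)+C\rho^{-1/2}.$$
If $\|v_i(t)\|>\rho$, take for $t_0$ the last earlier time at which $\|v_i\|=\rho$, or $0$ if there is none. □

**Lemma 4.6.** *Assume (A3). There are $\mu,c_*,N_0>0$ and a finite set $\Theta$ of $2\mu$-regular unit vectors, all depending only on the inputs, such that*
$$\max_{\theta\in\Theta}|q\cdot\gamma(r\theta)|\ge c_*\min(1,r)^{N_0}\|q\|\qquad(q\in\mathbb R^J,\ r>0).$$
*In particular, the sign vectors of $\Theta$ span $\mathbb R^J$.*

*Proof.* The projections of the inputs onto a generic plane are nonzero and pairwise non-parallel. On the unit circle of such a plane, $\theta(\phi)\cdot x^j=c_j\cos(\phi-\phi_j)$, with $c_j>0$ and the $\phi_j$ distinct modulo $\pi$.

For $0<r<\infty$, the meromorphic function $\tanh(rc_j\cos(\phi-\phi_j))$ has poles, and all of them satisfy $\operatorname{Re}\phi\equiv\phi_j+\pi/2\pmod\pi$. These $J$ functions are therefore linearly independent. So are their limits at $r=\infty$, which jump at different points. Thus for each $r\in(0,\infty]$ there are $J$ directions, none orthogonal to an input, whose vectors $\gamma(r\theta)$ form a basis. They remain a basis for nearby $r$.

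For the directions chosen at $r=1$, the determinant is a nonzero real analytic function of $r\in\mathbb R$. Its modulus is therefore at least $c_*r^{N_0}$ on some interval $(0,r_0]$. Compactness of $[r_0,\infty]$ completes the proof. □

The next two lemmas are deterministic. Each decides the outcome from the initial positions of a bounded number of the longest weight vectors.

**Lemma 4.7.** *Assume (A3). There are $\sigma,\varepsilon>0$ and an integer $K$, independent of $n$, such that $w^0$ collapses whenever the following hold:*

- *$R:=\max_iR_i\ge1/2$ and $\max_i|u_i^0|\le\varepsilon/2$;*
- *for each $\theta\in\Theta$, at least $K$ neurons satisfy $R_i\ge R-\sigma$ and $\|\theta_i-\theta\|\le\sigma$.*

*For $b=1$ and $\lambda\le1/2$, the numbers $K$, $1/\sigma$ and $1/\varepsilon$ are bounded by a power of $1/\lambda$ whose exponent depends only on the data and $f$.*

*Proof. Step 1: constants.* Put $\delta=\varepsilon_0/8$, $c_1=c_*\delta^{N_0}$ and $T=(R-\delta)/\lambda$. Fix $\rho\ge\max(1,\rho_0)$ so that the error term in Lemma 4.5 is at most $\delta$. For each $\theta\in\Theta$ select $K$ neurons as in the hypothesis, and let $I$ be the set of all selected neurons.

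The map $\theta\mapsto\gamma(r\theta)$ is Lipschitz near $\Theta$ uniformly in $r$, because $rg'(r\mu)$ is bounded. We can therefore choose $\sigma\le\delta$ with two properties. First, the selected directions are $\mu$-regular. Second, if $i$ was selected for $\theta$ and $t\le T$, then
$$\|v_i(t)-\bar v_i(t)\|\le\sigma\quad\Longrightarrow\quad\|\gamma(v_i(t))-\gamma((R-\lambda t)\theta)\|\le c_1/2. \tag{11}$$
Finally, choose $\varepsilon\le\delta$ so small that the bound in Lemma 4.4(d) is at most $\sigma$, and that $\int\|F_i\|\le\delta$ over any interval of length at most $\rho/\lambda$ on which $|u_i|\le\varepsilon$. These choices do not involve $K$.

*Step 2: all output weights stay small.* Suppose that $\max_i|u_i|$ first reaches $\varepsilon$ at a time $t_1\le T$. Let $t_0$ be the last earlier time at which it equals $\varepsilon/2$. On $[t_0,t_1]$ we have $u\ne0$ and
$$u'+\kappa u=\Gamma a,\qquad \kappa=\lambda/\|u\|\ge\lambda/B .$$
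Let $u_I$ and $\Gamma_I$ consist of the rows indexed by $I$. By Lemma 4.4(c) and (d), implication (11), and Lemma 4.6,
$$\|\Gamma_Iq\|\ge\tfrac12c_1\sqrt K\,\|q\|\qquad(q\in\mathbb R^J).$$
The left inverse $\Gamma_I^+=(\Gamma_I^T\Gamma_I)^{-1}\Gamma_I^T$ thus has norm at most $C/\sqrt K$. Every neuron satisfies $\|v_i'\|\le C(1+\|a\|)$, and $|I|\le K|\Theta|$. Hence
$$\|(\Gamma_I^+)'\|\le2\|\Gamma_I^+\|^2\|\Gamma_I'\|\le C(1+\|a\|)/\sqrt K .$$

For an arbitrary neuron $i$, put $m_i=(\Gamma_I^+)^T\gamma(v_i)$. Then
$$\|m_i\|\le C/\sqrt K,\qquad\|m_i'\|\le C(1+\|a\|)/\sqrt K .$$
Since $a=\Gamma_I^+(u_I'+\kappa u_I)$, we have $u_i'+\kappa u_i=m_i\cdot(u_I'+\kappa u_I)$. Therefore $d_i=u_i-m_i\cdot u_I$ satisfies
$$d_i'+\kappa d_i=-m_i'\cdot u_I .$$
Variation of constants and Lemma 4.4(a) give
$$|u_i(t_1)|\le\frac\varepsilon2+\frac{C}{\sqrt K}\Big(1+\int_{t_0}^{t_1}e^{-\lambda(t_1-s)/B}(1+\|a\|)\,ds\Big)\le\frac\varepsilon2+\frac{C'}{\sqrt K}.$$
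For $K>(2C'/\varepsilon)^2$, this contradicts the definition of $t_1$. So $\max_i|u_i|<\varepsilon$ on $[0,T]$.

*Step 3: all neurons reach the region of attraction.* If $R\ge\rho$, Lemma 4.5 gives $\|v_i\|\le\rho+\delta$ for all $i$ at time $(R-\rho)/\lambda$. Apply Lemma 4.4(c) starting from that time, or from time $0$ if $R<\rho$. It gives $\|v_i(T)\|\le3\delta$, so
$$u_i(T)^2+\|v_i(T)\|^2\le10\delta^2<\varepsilon_0^2 .$$
Lemmas 4.3 and 4.2 now show that $w^0$ collapses.

Every constant used here and in Lemmas 4.2, 4.4 and 4.5 is obtained from $\lambda$, $B$ and constants of the data by sums, products and fixed powers. This proves the last assertion. □

**Lemma 4.8.** *Let $f$ be the identity, and fix $K$ and $\mu>0$. There is a $C_*$, depending only on $K$, $\mu$ and the data, with the following property. For every $\lambda\le1/2$ there are $\Delta$, independent of $n$ and $b$, and $\bar R$, independent of $n$, such that*
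$$E(w(t))\le C_*\lambda\log(1/\lambda)\qquad\text{for all large }t$$
*whenever some set $I$ of $K$ neurons satisfies the following:*

- *the directions $\theta_i$, $i\in I$, are $2\mu$-regular, and their sign vectors span $\mathbb R^J$;*
- *$R':=\max_{i\notin I}R_i\ge\bar R$ and $\min_{i\in I}R_i\ge R'+\Delta$.*

*Proof. Step 1: removing the dependence on $b$.* Let $B_0=\max(1,2JM/\lambda)$. By (9), $\|u\|'\le-\lambda/2$ while $\|u\|\ge B_0$. Hence $\|u\|\le B_0$ from time $t_0=2b/\lambda$ on.

Before $t_0$, each $v_i$ moves a bounded distance. By Lemma 4.4(b), the neurons with $R_i\ge R'/2$ satisfy $\|v_i(t_0)\|=R_i-\lambda t_0+O(1/R')$. If $\bar R$ is large, the gap at time $t_0$ is therefore at least $\Delta-1$, and the directions in $I$ are $\mu$-regular with unchanged signs.

Restart the flow at $t_0$, redefining $R_i$, $\theta_i$ and $R'$. We may now take $B=B_0$, so that $A,B\le C_*/\lambda$. No constant below depends on $b$ or $\Delta$.

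*Step 2: a reduced energy.* Put $\rho=C_*\log(1/\lambda)$ and $T_i=(R_i-\rho)/\lambda$ for $i\in I$. If this $C_*$ is large, Lemma 4.4(d) with $\varepsilon=B$ gives $\int_0^{T_i}\|F_i\|<1$. Up to time $T_i$, the vector $\gamma(v_i)$ is then within $O(e^{-\mu\rho})$ of its sign vector. There are only finitely many $K\times J$ sign matrices, so we may also arrange that
$$\|\Gamma q\|\ge c_*\|q\|\qquad(q\in\mathbb R^J,\ t\le T:=\min_{i\in I}T_i). \tag{12}$$
Define
$$H(t)=E(w(t))-\lambda\sum_{i\in I:\ t<T_i}\|v_i(t)\|\ \ge0,\qquad D=\|u'\|^2+\sum_{i\notin I}\|v_i'\|^2 .$$
For each subtracted term,
$$-\|v_i'\|^2-\lambda\|v_i\|'=-F_i\cdot v_i'\le\lambda\|F_i\| .$$
Between the times $T_i$ we therefore have
$$H'\le-D+\lambda\sum_{i\in I:\ t<T_i}\|F_i\|. \tag{13}$$
The last term has total integral at most $K\lambda$. Neuron $i$ contributes a jump of at most $\lambda(\rho+1)$ to $H$ at time $T_i$.

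*Step 3: a bound independent of the width.* At time $t_1=R'/\lambda$, Lemma 4.5 gives $\|v_i\|\le C_1$ for all $i\notin I$. Where $v_i\neq0$,
$$\|v_i\|'\le C\|a\||u_i|-\lambda\le C\|a\|^2u_i^2-\lambda/2 .$$
Put $t_2=t_1+2C_1/\lambda$. Integrate from the last zero of $v_i$ in $[t_1,t_2]$, or from $t_1$ if there is none. Summing over $i\notin I$ gives
$$\sum_{i\notin I}\|v_i(t_2)\|\le C\int_{t_1}^{t_2}\|a\|^2\|u\|^2\le C .$$
Since $\|\gamma(v)\|\le C\min(1,\|v\|)$, the vector $z(t_2)$ is bounded as well. For $\Delta$ large we have $t_2<T$, and hence $H(t_2)\le C$.

By (13), $\int_{t_2}^TD\le C$. On the other hand, $T-t_2\ge(\Delta-1-\rho-2C_1)/\lambda$. For $\Delta$ large there is thus a time $t_3\in(t_2,T)$ at which (4) holds and $D\le\lambda^2/4$.

*Step 4: the reduced energy is small at $t_3$.* At this time $\|\Gamma a\|\le2\lambda$, so (12) gives $\|a\|\le C_*\lambda$. Since $z=y-a$,
$$\lambda\|u\|=a\cdot z-u\cdot u'\le\|a\|\|y\|+\lambda\|u\|/2 .$$
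Hence $\|u\|\le C_*$.

If $i\notin I$ and $v_i\ne0$, then $\lambda v_i/\|v_i\|=F_i-v_i'$. Lemma 4.4(b) gives
$$\lambda/2\le\|F_i\|\le C_*\lambda|u_i|,\qquad\lambda\|v_i\|/2\le v_i\cdot F_i\le C_*\lambda|u_i| .$$
Multiplying these inequalities yields $\|v_i\|\le C_*u_i^2$. Thus $\sum_{i\notin I}\|v_i\|\le C_*$, and $H(t_3)\le C_*\lambda$.

By Step 2, for $t>\max_iT_i$ we conclude that
$$E(w(t))=H(t)\le C_*\lambda+K\lambda(\rho+2).\qquad\square$$

The last lemma is a classical fact about extremes. We include its short proof.

**Lemma 4.9.** *Assume (A2), (A4) and (5), allowing $\chi=\infty$. Let $R_{(1)}\ge R_{(2)}\ge\cdots$ be the ordered norms. For fixed $k<l$, the difference $R_{(k)}-R_{(l)}$ converges in law on $[0,\infty]$ to $Z/\chi$, where $Z$ has a positive density on $(0,\infty)$.*

*Proof.* Put $\Lambda=-\log S$ and $U(\xi)=\inf\{r:\Lambda(r)\ge\xi\}$. We have $\Lambda(r+s)-\Lambda(r)\to\chi s$, and $\Lambda(U(\xi)-\delta)<\xi\le\Lambda(U(\xi))$ for every $\delta>0$. These imply $U(\xi+s)-U(\xi)\to s/\chi$ as $\xi\to\infty$.

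Realize $R_i=U(\xi_i)$ with independent standard exponential variables $\xi_i$. By Rényi's representation [14], $Z=\xi_{(k)}-\xi_{(l)}$ is a sum of independent exponentials with rates $k,\dots,l-1$, and it is independent of $\xi_{(l)}$. Since $\xi_{(l)}\to\infty$ in probability, the claim follows. □

**Proof of Theorem 3.1.** (a) Let $\nu$ be supported in the ball of radius $R$, and let $k_*$ be the first step with $t_k\ge2+(R+1)/\lambda'$. For large $n$, the conditions on $\eta$ in Lemmas 4.1 and 4.2 hold for every $\eta\le1/(4n)$. In particular, $\sum_{k<k_*}\eta_k|\hat a_k|\le C$.

The map $v\mapsto v-\eta_k\lambda'\nabla h(v,\alpha_k)$ is nonexpansive, because $h$ is convex with a $1/\alpha_k$-Lipschitz gradient and $\eta_k\lambda'\le\alpha_k$. The penalty multiplies all output weights by the same factor in $[1/2,1]$. So, for any two neurons $i,i'$, the distance
$$D_k=|u_i^k-u_{i'}^k|+\|v_i^k-v_{i'}^k\|$$
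satisfies $D_{k+1}\le(1+C\eta_k|\hat a_k|)D_k$. Therefore $D_k\le C_1D_0$ for $k\le k_*$.

Fix $K$ and $\delta>0$. Cover the support of $\nu$ by finitely many open balls of radius $\delta$ centered in it. Each ball has positive mass. With probability tending to one, each contains at least $K$ of the $v_i^0$, and $\max_i|u_i^0|\le\delta$. Every neuron is then within initial distance $4\delta$ of $K$ neurons. At each step, one of those $K$ has an output weight of modulus at most $B/\sqrt K$. Hence
$$|u_i^k|\le\varepsilon:=B/\sqrt K+4C_1\delta\qquad\text{for all }i\text{ and all }k\le k_* .$$

Choose $K$ and $\delta$ so that $\varepsilon\le\varepsilon_0/2$ and the norms of the data terms in (3), summed over $k<k_*$, are at most $\varepsilon_0/4$. The penalty never increases $\|v_i\|$, and it reduces $\|v_i\|$ by $\eta_k\lambda'$ whenever $\|v_i^k\|>\alpha_k$. If this happened at every $k<k_*$ with $t_k\ge1$, the total reduction would be at least $R+1$, which is impossible. So $\|v_i^k\|\le\alpha_k$ at one of these steps.

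Now $t_k\ge1$ forces $k\ge4n$, so $\alpha_k\le\varepsilon_0/4$ for large $n$. It follows that $\|v_i^{k_*}\|\le\varepsilon_0/2$ for every $i$, and Lemma 4.2 applies.

(b) Apply Lemma 4.7 with $b=1$. For each $\theta\in\Theta$, a given neuron satisfies $R_i\ge1-\sigma$ and $\|\theta_i-\theta\|\le\sigma$ with probability at least $\pi_0=c_*\sigma^p$. If $N$ is large and $n\ge\lambda^{-N}$, then
$$n^{-1/2}\le\varepsilon/2,\qquad n\pi_0\ge2K,\qquad|\Theta|e^{-n\pi_0/8}\le e^{-\sqrt n}.$$
Chernoff's bound completes the proof. □

**Proof of Theorem 3.2.** By (A4), the directions of the ordered neurons are independent, uniform, and independent of the norms. Each fixed order statistic $R_{(k)}$ tends to infinity in probability.

Assume (i), which is (5) with $\chi=\infty$. Take $K$ and $\sigma$ from Lemma 4.7. If $l$ is large, then with probability as close to one as desired, the first $l$ directions include $K$ within distance $\sigma$ of each $\theta\in\Theta$. For this fixed $l$, Lemma 4.9 gives $\mathbb P(R_{(1)}-R_{(l)}\le\sigma)\to1$. Lemma 4.7 now gives (ii).

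Suppose that (i) fails. Then there are $s,c>0$ and $r_l\to\infty$ with $S(r_l+s)\ge cS(r_l)$. Let $f$ be the identity, and take any data satisfying (A3) with $y\ne0$. By Lemma 4.6, we can choose $K$ and $\mu$ so that $K$ uniform directions satisfy the first condition of Lemma 4.8 with positive probability. Fix $\lambda\le1/2$ with $C_*\lambda\log(1/\lambda)<E(0)$, and let $\Delta$ be the corresponding gap.

For $n=\lceil1/S(r_l)\rceil$, the probability that $K$ norms exceed $r_l+s$ and all the others are at most $r_l$ equals
$$\binom nK S(r_l+s)^K\big(1-S(r_l)\big)^{n-K}.$$
Its lower limit is at least $c^K/(e\,K!)>0$.

Put $\zeta=s/\Delta$, and consider the data $(x^j/\zeta,\zeta y^j)$ with penalty coefficient $\zeta\lambda$. The objective of this problem is $\widehat E(w)=\zeta^2E(w/\zeta)$. Its flow from $w^0$ is $\zeta$ times the original flow from $w^0/\zeta$. On the events above, $w^0/\zeta$ has a gap of at least $\Delta$. Since $\Delta$ does not depend on $b$, Lemma 4.8 applies with $b/\zeta$ in place of $b$. By Lemma 4.3, $\widehat E_\infty(w^0)<\widehat E(0)$ with probability bounded below along these widths. So (ii) fails. □

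**Proof of Theorem 3.3.** By Lemma 4.6, there is a spanning family of sign vectors each of which has positive probability. Choose first $K$ large and then $\mu$ small, so that $K$ uniform directions satisfy the first condition of Lemma 4.8 with probability at least $1-\varepsilon$. For (b), take $\varepsilon=1/2$. This fixes $C_*$ independently of $\lambda$.

By Lemma 4.9, the probability that $R_{(K)}-R_{(K+1)}\ge\Delta$ tends to one if $\chi=0$, and to a positive number if $\chi>0$. Lemmas 4.8 and 4.3 give both assertions about (6).

If $\chi>0$, then $\mathbb P(R_{(1)}-R_{(l)}\le\sigma)$ also has a positive limit for each fixed $l$. The first part of the preceding proof then bounds the probability of collapse from below. □

**Proof of Theorem 3.4.** Let $\bar\Gamma(s)$ have rows $\gamma(\bar v_i(s))$. For $s\le t$, the vector $\bar v_i(s)$ is nonzero with positive probability, and it has a density on that event. For $q\ne0$, the analytic function $q\cdot\gamma$ is not identically zero, by Lemma 4.6. Hence $\mathbb E[\gamma(\bar v_i(s))\gamma(\bar v_i(s))^T]$ is positive definite for $s\in[0,t]$.

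The rows are uniformly Lipschitz in $s$, so the law of large numbers holds uniformly on $[0,t]$. With probability tending to one, the least singular value of $\bar\Gamma(s)$ is therefore at least $c\sqrt n$ on this interval. Lemma 4.4 and Minkowski's inequality give
$$\|\Gamma-\bar\Gamma\|\le C\int_0^t\|a\|\|u\|\le C,$$
so the same bound holds for $\Gamma$ with a smaller $c$.

Now $L=\|a\|^2/2$, and $\|\Gamma a\|+\sum_i\|F_i\|\le C\sqrt n\,\|a\|$. It follows that
$$L'\le-\|\Gamma a\|^2+\lambda\|\Gamma a\|+\lambda\sum_i\|F_i\|\le-cnL+C .$$
Since $L(w^0)\le Cn$, we obtain $L(w(t))\le Cne^{-cnt}+C/n$. □

## 5. Examples

The table applies the theorems to several laws for the hidden weights. We take a linear output, fan-in scaled output weights, data satisfying (A3) with $y\ne0$, a small fixed $\lambda$, and small learning rates.

| Law of $v_i^0$ | Outcome as $n\to\infty$ | Theorem |
|---|---|---|
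| Uniform on a cube, ball or sphere | Collapse | 3.1 |
| Isotropic Gaussian, any variance | Collapse | 3.2 |
| Density proportional to $\exp(-\lVert v\rVert^\kappa)$, $\kappa>1$ | Collapse | 3.2 |
| The same, $\kappa=1$ | Both outcomes have positive probability | 3.3(b) |
| The same, $0<\kappa<1$ | Final error $O(\lambda\log(1/\lambda))$ | 3.3(a) |
| Isotropic multivariate Student | Final error $O(\lambda\log(1/\lambda))$ | 3.3(a) |

Changing the variance of a Gaussian law does not prevent the collapse. Mixing it with any fixed positive proportion of an isotropic Student law does, because the mixture satisfies (5) with $\chi=0$.

## 6. Conclusions

A network can be too wide for Group Lasso pruning. With small initial output weights, the outcome at large width depends on the spacing of the largest initial neuron norms. When these norms crowd together, the penalty removes every neuron. When the largest ones are well separated from the rest, training ends within a logarithmic factor of the global minimum.

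We have treated one hidden layer and one output. Only Theorem 3.1(a) gives an explicit range of learning rates, and the exponent in Theorem 3.1(b) has not been optimized. The experiments in [17] use at most 30 hidden neurons, so our results do not conflict with them. The sharp critical width as a function of $\lambda$, and the behavior of deeper networks, remain open.

## References

[1] J. M. Alvarez and M. Salzmann, "Learning the number of neurons in deep networks," in *Advances in Neural Information Processing Systems*, 2016, pp. 2270-2278.

[2] H. Brézis, *Opérateurs maximaux monotones et semi-groupes de contractions dans les espaces de Hilbert*. North-Holland, 1973.

[3] L. Chizat and F. Bach, "On the global convergence of gradient descent for over-parameterized models using optimal transport," in *Advances in Neural Information Processing Systems*, 2018.

[4] J. Dereziński and C. Gérard, *Scattering Theory of Classical and Quantum N-Particle Systems*. Springer, 1997.

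[5] S. S. Du, X. Zhai, B. Póczos, and A. Singh, "Gradient descent provably optimizes over-parameterized neural networks," in *International Conference on Learning Representations*, 2019.

[6] B. Gnedenko, "Sur la distribution limite du terme maximum d'une série aléatoire," *Annals of Mathematics*, vol. 44, pp. 423-453, 1943.

[7] G. M. Graf, "Asymptotic completeness for N-body short-range quantum systems: a new proof," *Communications in Mathematical Physics*, vol. 132, pp. 73-101, 1990.

[8] L. S. T. Ho and V. Dinh, "Searching for minimal optimal neural networks," arXiv:2109.13061, 2021.

[9] A. Jacot, F. Gabriel, and C. Hongler, "Neural tangent kernel: convergence and generalization in neural networks," in *Advances in Neural Information Processing Systems*, 2018.

[10] A. Lewkowycz and G. Gur-Ari, "On the training dynamics of deep networks with $L_2$ regularization," in *Advances in Neural Information Processing Systems*, 2020, arXiv:2006.08643.

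[11] K. Lyu, J. Jin, Z. Li, S. S. Du, J. D. Lee, and W. Hu, "Dichotomy of early and late phase implicit biases can provably induce grokking," in *International Conference on Learning Representations*, 2024.

[12] P. Tikeng Notsawo, G. Dumas, and G. Rabusseau, "Grokking beyond the Euclidean norm of model parameters," in *International Conference on Machine Learning*, 2025, arXiv:2506.05718.

[13] N. Rajaraman, Devvrit, A. Mokhtari, and K. Ramchandran, "Greedy pruning with group lasso provably generalizes for matrix sensing," in *Advances in Neural Information Processing Systems*, 2023.

[14] A. Rényi, "On the theory of order statistics," *Acta Mathematica Academiae Scientiarum Hungaricae*, vol. 4, pp. 191-231, 1953.

[15] S. Scardapane, D. Comminiello, A. Hussain, and A. Uncini, "Group sparse regularization for deep neural networks," *Neurocomputing*, vol. 241, pp. 81-89, 2017.

[17] J. Wang, Q. Cai, Q. Chang, and J. M. Zurada, "Convergence analyses on sparse feedforward neural networks via group lasso regularization," *Information Sciences*, vol. 381, pp. 250-269, 2017.

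[18] M. Yuan and Y. Lin, "Model selection and estimation in regression with grouped variables," *Journal of the Royal Statistical Society, Series B*, vol. 68, pp. 49-67, 2006.

[19] L. Ziyin, B. Li, and X. Meng, "Exact solutions of a deep linear network," in *Advances in Neural Information Processing Systems*, 2022.
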